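# The Exact Success Rate of Transfer-Based Black-Box Attacks on Gaussian Data, and Why Attacking Can Take Fewer Samples Than Learning

Claude

*Autonomous unpublished manuscript*

This article determines the optimal worst-case success rate of transfer-based attacks (TBAs) on high-dimensional Gaussian data. It also proves that a TBA can succeed at sample sizes where no source model can be guaranteed to beat random guessing. Section A states the results and discusses earlier work. Section B proves the exact law at a fixed perturbation radius. Growing radii are analyzed in Section C.

## A Results and Discussions

### A.1 What should an explanation of transfer establish?

Chen and Liu [1] set out to explain two observations: TBAs work even from an inaccurate source model [2], and their success rates are hard to improve. Their manifold attack model writes a classifier as a product of two factors. Its transfer result [1, Proposition 4.7] assumes that the source and the target share the factor that creates the adversarial examples. This leaves the following question open:

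*If nothing is shared in advance, how well can a source model trained on $n$ samples attack an unknown target?*

We look for an answer that:

- **(Requirement 1)** assumes nothing about the architecture or training of the target,
- **(Requirement 2)** covers every source model and every attack, and
- **(Requirement 3)** has matching upper and lower bounds.

**Notation** The data follow $\gamma=N(0,\mathrm{Id}_d)$, and $|\cdot|$ is the Euclidean norm. Let $g$ be a standard normal scalar, with density $\varphi$ and distribution function $\Phi$. Put $I=\varphi\circ\Phi^{-1}$ and $I_0=I(1/2)=1/\sqrt{2\pi}$.

**Targets** The Gaussian surface area of a Borel classifier $f:\mathbb R^d\to\{0,1\}$ is
$$\operatorname{Per}(f)=\sup\big\{\mathbb E\big[f(x)(\langle x,\xi(x)\rangle-\operatorname{div}\xi(x))\big]:\ \xi\in C_c^\infty(\mathbb R^d;\mathbb R^d),\ |\xi|\le1\big\}.$$
For a sufficiently regular decision boundary, the adversarial risk at a small radius $r$ is $2r\operatorname{Per}(f)+o(r)$. Fix $\Gamma>I_0$. The possible targets are
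$$\mathcal T_d(\Gamma)=\{f:\ \mathbb Ef=1/2,\ \operatorname{Per}(f)\le\Gamma\}.$$

**Attacks** A TBA receives $n\ge1$ independent examples $(x_i,f(x_i))$ with $x_i\sim\gamma$, and builds any source model from them. It then receives a fresh $x\sim\gamma$ and its label $f(x)$. Without querying $f$, it outputs $x'$ with $|x'-x|\le\delta$. It may be randomized. The optimal success rate is
$$R_d(n,\delta)=\sup_{\text{TBA}}\ \inf_{f\in\mathcal T_d(\Gamma)}\mathbb P[f(x')\ne f(x)].$$

An *$n$-bit attack* instead receives any $n$ bits computed from $f$ and from its own random seed, before $x$ is drawn. This includes training on $n$ adaptive label queries. Its optimal rate $R^{\rm bit}_d(n,\delta)$ is at least $R_d(n,\delta)$.

For comparison, the worst-case success rate of a white-box attacker is
$$\omega(\delta)=2\Phi(\delta)-1.$$
This follows from Gaussian isoperimetry, and a half-space is the worst target.

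### A.2 How high can the success rate be?

A *profile* is a nondecreasing Lipschitz function $\mu:\mathbb R\to[0,1]$ with $\mathbb E\mu(g)=1/2$. For an integer $m\ge1$, define
$$A_m(\mu)=\mathbb E\sqrt{m\,I(\mu(g))^2+\mu'(g)^2},\qquad \Sigma_\delta(\mu)=\mathbb E[\mu(g+\delta)-\mu(g-\delta)],$$
$$S_m(\Gamma,\delta)=\inf\{\Sigma_\delta(\mu):\ \mu\text{ is a profile and }A_m(\mu)\le\Gamma\}. \tag{A.1}$$
The function $S_m$ is nonincreasing in $\Gamma$. We write $S_m(\Gamma\pm,\delta)$ for its one-sided limits.

**Theorem A.1** (The exact success rate)**.** *Fix $m\ge1$, $\Gamma>I_0$ and $\delta>0$. Let $d\to\infty$ with $n/d^{m-1}\to\infty$ and $n/d^m\to0$. Then*
$$S_m(\Gamma+,\delta)\le\liminf R_d(n,\delta)\le\limsup R^{\rm bit}_d(n,\delta)\le S_m(\Gamma-,\delta).$$
*In particular, for all but countably many $\Gamma$, both optimal rates converge to $S_m(\Gamma,\delta)$.*

The game between all attacks and all targets thus reduces to the one-dimensional problem (A.1). The success rate is a staircase in $\log n/\log d$. Choosing the training inputs adaptively does not raise it.

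**Corollary A.2.** *We have $S_m(\Gamma,\delta)=0$ if and only if $m\le2\pi\Gamma^2$. Moreover, there is $c_\Gamma>0$ such that, for all $m\ge2$ and $\delta>0$,*
$$\frac{c_\Gamma}{\sqrt{m\log m}}\ \le\ 1-\frac{S_m(\Gamma,\delta)}{\omega(\delta)}\ \le\ \Gamma\sqrt{\frac{2\pi}{m}}.$$

When $2\pi\Gamma^2$ is not an integer, transfer at a fixed radius therefore begins at $n\asymp d^{\lfloor2\pi\Gamma^2\rfloor}$. Reaching a $(1-\eta)$ fraction of the white-box rate takes $n=d^{a}$ samples with $a=\eta^{-2+o(1)}$ as $\eta\to0$. This quantifies why success rates are hard to improve.

### A.3 Must the source model be accurate?

A typical input has norm $\sqrt d$, so any radius $\delta=o(\sqrt d)$ is relatively small. Once $\delta$ grows, attacking and learning separate.

**Theorem A.3** (Transfer without learning)**.** *Let $m\ge1$ be an integer with $m<2\pi\Gamma^2<m+1/9$. Let $d\to\infty$ with $1\le\delta=\delta_d\le\sqrt d$.*

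1. *If $n\delta^2/d^m\to\infty$, then $\liminf R_d(n,\delta)\ge c$, where $c>0$ depends only on $\Gamma$.*
2. *If $n\delta^2/d^m\to0$ and $\delta=o(d^{1/4})$, then $R^{\rm bit}_d(n,\delta)\to0$.*
3. *If $n/d^m\to0$, then for every method of building a source classifier from $n$ samples, or from $n$ bits, there is $f\in\mathcal T_d(\Gamma)$ on which its expected accuracy is $1/2+o(1)$.*

For these $\Gamma$ and $\delta=o(d^{1/4})$, the sample complexity of transfer is $d^m/\delta^2$, while any constant advantage in accuracy requires order $d^m$. Between the two scales, one attack succeeds against every target in the class, although the worst-case accuracy of every source model is at chance level.

**Remark A.4** (Data on a manifold). Suppose the natural data are $\iota(x)$ for a known 1-Lipschitz map $\iota:\mathbb R^d\to\mathbb R^{d'}$. Suppose that $e:\mathbb R^{d'}\to\mathbb R^d$ is $C$-Lipschitz with $e\circ\iota=\mathrm{id}$, and that the targets are $f\circ e$ for $f\in\mathcal T_d(\Gamma)$. Applying $\iota$ turns a latent attack into an on-manifold attack with no larger radius. Applying $e$ turns any ambient attack, on or off the manifold, into a latent attack of radius $C\delta$. The ambient optimal rate therefore lies between $R_d(n,\delta)$ and $R_d(n,C\delta)$. For bounded $C$, the thresholds above depend neither on the ambient dimension nor on the curvature. ▲

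**Remark A.5** (Scope). The results are asymptotic, worst-case statements for balanced binary targets. As in [1], success means that the prediction changes. The attack behind Theorem A.1 is not claimed to be computationally efficient. Parts 2 and 3 of Theorem A.3 hold whenever $m<2\pi\Gamma^2$. We do not know whether $1/9$ can be replaced by $1$ in part 1. ▲

### A.4 What was known before?

**Transferability** Fawzi et al. [3] use Gaussian isoperimetry to show that every classifier is vulnerable. They also show that two classifiers that nearly agree have common adversarial perturbations. Those perturbations may depend on both classifiers, so the result does not describe an attack. Charles et al. [4] and Frei et al. [5] prove transfer within families of linear classifiers or two-layer networks. We know of no earlier result that identifies the optimal rate over all TBAs against a nonparametric class of targets.

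**Surface area** Klivans et al. [6] introduced Gaussian surface area as a measure of learning complexity. Pesenti et al. [7] learn agnostically to excess error $\eta$ with $d^{\tilde O(\Gamma^2/\eta^2)}$ samples. These bounds leave the constant in the exponent unspecified and concern accurate models. Staircases in $\log n/\log d$ are known for kernel regression [8].

**Borrowed ideas** The decomposition of Gaussian polynomials into nearly Gaussian pieces is due to De and Servedio [9]; see also Herry et al. [10]. We prove the qualitative version that we need, using the characteristic-function argument of [11]. Lemma B.4 combines Bobkov's inequality [12] with Ehrhard's rearrangement [13]. The view of adversarial perturbations as couplings appears in [14]. Lemma C.2 uses rotation sensitivity in the manner of Kindler and O'Donnell [15].

## B Complete Proofs at a Fixed Radius

We use the following standard facts.

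- **(F1) Isoperimetry [12].** If $B^\delta$ is the closed $\delta$-neighborhood of $B$, then $\gamma(B^\delta)\ge\Phi(\Phi^{-1}(\gamma(B))+\delta)$. Also $\operatorname{Per}(\mathbf 1_B)\ge I(\gamma(B))$. Every smooth $F$ with values in $[0,1]$ satisfies $I(\mathbb EF)\le\mathbb EI(F)+\mathbb E|\nabla F|$.
- **(F2) The Pisier–Ledoux inequality [16].** For independent standard Gaussian vectors $Y,Y'$, smooth $F$ and $0\le\vartheta\le\pi/2$,
$$\mathbb E|F(Y)-F(Y\cos\vartheta+Y'\sin\vartheta)|\le\vartheta\sqrt{2/\pi}\ \mathbb E|\nabla F|.$$
The Ornstein–Uhlenbeck semigroup satisfies $\|f-P_tf\|_1\le2\sqrt t\operatorname{Per}(f)$ and $\mathbb E|\nabla P_tf|\le\operatorname{Per}(f)$.
- **(F3) Wiener chaos [17].** On polynomials of bounded degree, all $L^p(\gamma)$ norms with $1\le p<\infty$ are equivalent, uniformly in $d$. Write $J_i(T)$ for the element of the $i$-th chaos with symmetric coefficient tensor $T$. Then $\langle\nabla J_i(T),\nabla J_{i'}(T')\rangle$ is a linear combination of the $J_{i+i'-2r}(T\tilde\otimes_rT')$, $1\le r\le\min(i,i')$. Here $\tilde\otimes_r$ contracts $r$ indices and symmetrizes. The coefficients depend only on $i,i',r$.
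- **(F4) Uniform convergence [18, 19].** If $P(\theta,x)$ is a polynomial of degree at most $r$ in $\theta\in\mathbb R^N$, the sets $\{x:P(\theta,x)>0\}$ have VC dimension $O(N\log(r+1))$. For a class of VC dimension $v$, the expected uniform error of empirical frequencies is $O(\sqrt{v/n})$.
- **(F5) Gaussian concentration [19].** If $X_1,\dots,X_M$ are $\ell$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_iX_i\le\max_i\mathbb EX_i+\ell\sqrt{2\log M}$.
- **(F6) Strassen's theorem [20].** If a probability measure $\nu$ satisfies $\nu(B)\le\gamma(B^\delta)$ for all closed $B$, then $\gamma$ and $\nu$ have a coupling supported on $\{|x-x'|\le\delta\}$.

Until Proposition B.6 we assume $m\ge2$. Our source models form the countable class $\mathcal S_K$ of nonconstant polynomials
$$s=Q(p_1,\dots,p_K),\qquad\deg Q\le K,\quad\deg p_l\le m-1,$$
where $Q$ and the $p_l$ have rational coefficients. Such an $s$ has a continuous distribution function $F_s$. Hence $W_s=\Phi^{-1}(F_s(s))$ is standard normal. Define
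$$k_\delta(w)=2e^{-\delta^2/2}\sinh(\delta w),\qquad V_\delta(f,s)=\mathbb E[f\,k_\delta(W_s)].$$
The function $k_\delta$ is increasing, and $\mathbb E[\mu(g)k_\delta(g)]=\Sigma_\delta(\mu)$ for every bounded $\mu$.

**Proposition B.1** (The attack)**.** *Fix $K$ and $\delta$. If $n/d^{m-1}\to\infty$, there is a TBA whose success rate against every Borel $f$ is at least $\sup_{s\in\mathcal S_K}V_\delta(f,s)-o(1)$, uniformly in $f$.*

*Proof of Proposition B.1.* First fix $s$, and let $\nu_\pm$ have density $e^{\pm\delta W_s-\delta^2/2}$ with respect to $\gamma$. Among sets of a given $\gamma$-measure, $\nu_\pm$ is largest on a superlevel set of $\pm W_s$. By (F1),
$$\nu_\pm(B)\le\Phi(\Phi^{-1}(\gamma(B))+\delta)\le\gamma(B^\delta).$$
By (F6), there are randomized maps $x\mapsto x^\pm$ with $|x^\pm-x|\le\delta$ and $x^\pm\sim\nu_\pm$. They depend only on $s$. Output $x^-$ if $f(x)=1$, and $x^+$ otherwise. The success rate is
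$$\mathbb E[f(x)(1-f(x^-))]+\mathbb E[(1-f(x))f(x^+)]\ \ge\ \mathbb Ef(x^+)-\mathbb Ef(x^-). \tag{B.1}$$
The right side equals $V_\delta(f,s)$.

It remains to train $s$. For fixed $x$, the value $s(x)-c$ is a polynomial of degree at most $K+1$ in $O_{K,m}(d^{m-1})$ parameters. Each set $\{W_s>w\}$ has the form $\{s>c\}$. By (F4), the empirical frequencies of the sets $\{f=1,\ W_s>w\}$ have a uniform error $\Delta$ with $\mathbb E\Delta=O_{K,m}(\sqrt{d^{m-1}/n})$.

Truncate $k_\delta$ by setting
$$k^M(w)=k_\delta(-M)+\int_{-M}^Mk_\delta'(t)\mathbf 1\{w>t\}\,dt.$$
The empirical and true means of $fk^M(W_s)$ differ by at most $3k_\delta(M)\Delta$. Choose $\hat s$ to maximize the empirical mean up to $1/d$. Then
$$\mathbb EV_\delta(f,\hat s)\ge\sup_sV_\delta(f,s)-2\|k_\delta-k^M\|_1-6k_\delta(M)\,\mathbb E\Delta-1/d.$$
Let $M\to\infty$ slowly enough with $d$. □

We next show that every target admits a good source in $\mathcal S_K$. The argument is by compactness. Fix a free ultrafilter on $\mathbb N$. All limits in the index $j$ are taken along it.

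**Lemma B.2** (Normal form)**.** *Let $f_j\in\mathcal T_{d_j}(\Gamma)$ and $0<\epsilon<1/4$. There are positive integers $L,m_1,\dots,m_L$, a function $F\in C_c^\infty(\mathbb R^L;[0,1])$, and vectors $Z_j=(Z_j^1,\dots,Z_j^L)$ of polynomials with rational coefficients, with $Z_j^l$ in the $m_l$-th chaos, such that:*

1. *$Z_j\to Y\sim N(0,\mathrm{Id}_L)$ in law and with all moments;*
2. *$\lim_j\|f_j-F(Z_j)\|_1\le\epsilon$;*
3. *$\mathbb E\big(\sum_lm_l\,(\partial_lF(Y))^2\big)^{1/2}\le\Gamma+\epsilon$.*

*We may assume that some $m_l$ equals $1$.*

*Proof of Lemma B.2.* Let $\mathcal P_i$ consist of the $L^2$-bounded sequences of polynomials of degree at most $i$ on $\mathbb R^{d_j}$, modulo null sequences. With the inner product $\lim_j\mathbb E[U_jV_j]$, it is a Hilbert space. By (F3), multiplication $\mathcal P_r\times\mathcal P_{i-r}\to\mathcal P_i$ is continuous.

For $i\ge1$, let $\mathcal N_i$ be the orthogonal complement in $\mathcal P_i$ of $\mathcal P_{i-1}$ and of all products $UV$ with $U\in\mathcal P_r$, $V\in\mathcal P_{i-r}$ and $0<r<i$. Give the elements of $\mathcal N_i$ weight $i$. By induction on $i$, the polynomials of weighted degree at most $i$ in elements of $\mathcal N_1,\dots,\mathcal N_i$ are dense in $\mathcal P_i$.

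An element of $\mathcal N_i$ is orthogonal to $\mathcal P_{i-1}$, so it has a representative $J_i(T_j)$. For $0<r<i$ and symmetric tensors $U,V$,
$$\mathbb E[J_i(T_j)J_r(U)J_{i-r}(V)]=i!\,\langle T_j,U\otimes V\rangle.$$
Choose maximizing unit tensors $U,V$ for each $j$. This shows that $T_j$, viewed as a matrix with $r$ row indices, has operator norm tending to zero. Hence $\|T_j\tilde\otimes_rT_j'\|\to0$ for every bounded sequence $T_j'$ and every $0<r<i$.

Now take any orthonormal family $Z^l\in\mathcal N_{m_l}$, $1\le l\le L$, with representatives in the corresponding chaoses. By density we can give these representatives rational coefficients. In the product formula of (F3), every nonconstant term tends to zero. Therefore
$$\langle\nabla Z_j^l,\nabla Z_j^{l'}\rangle\to m_l\mathbf 1\{l=l'\}\quad\text{in }L^2. \tag{B.2}$$
Gaussian integration by parts gives, for $\theta\in\mathbb R^L$,
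$$m_l\,\mathbb E[Z_j^le^{\mathrm i\langle\theta,Z_j\rangle}]=\mathbb E\langle\nabla Z_j^l,\nabla e^{\mathrm i\langle\theta,Z_j\rangle}\rangle=\mathrm i\,m_l\theta_l\,\mathbb Ee^{\mathrm i\langle\theta,Z_j\rangle}+o(1).$$
The limiting characteristic function $\chi$ thus satisfies $\partial_l\chi=-\theta_l\chi$. Together with (F3), this proves part 1 for any such family.

Let $U_j$ be the Hermite truncation of $P_tf_j$ at degree $D$. The discarded part has squared $W^{1,2}(\gamma)$ norm at most $\sup_{i>D}(1+i)e^{-2ti}$. By (F2), we can choose $t$ and then $D$, independently of $j$, so that
$$\|f_j-U_j\|_1\le\epsilon/2,\qquad\mathbb E|\nabla U_j|\le\Gamma+\epsilon/2.$$
By the density statement and Gram–Schmidt within each $\mathcal N_i$, there are an orthonormal family $Z$ and a polynomial $F_0$ with $\deg F_0(Z_j)\le D$ and
$$\lim_j\|U_j-F_0(Z_j)\|_2\le\epsilon/(4\sqrt D).$$
In the limit, the two gradients then differ by at most $\epsilon/4$ in $L^2$. By the chain rule, (B.2) and part 1,
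$$\mathbb E\Big(\sum_lm_l(\partial_lF_0(Y))^2\Big)^{1/2}=\lim_j\mathbb E\big|\nabla[F_0(Z_j)]\big|\le\Gamma+3\epsilon/4.$$
Clipping $F_0$ to $[0,1]$ increases neither this quantity nor the distance to $f_j$. Finally, approximate the clipped function in $W^{1,1}(\gamma)$ by some $F\in C_c^\infty(\mathbb R^L;[0,1])$. If no $m_l$ equals $1$, append the unused coordinate $x_1$. □

Call a coordinate $l$ *low* if $m_l<m$. Put $u=\mathbb E[F(Y)\mid Y_{\rm low}]$. Let $\mu$ be the nondecreasing function for which $\mu(g)$ has the law of $u$. After enlarging the probability space, we can write $u=\mu(W)$ with $W$ standard normal. The next two lemmas refer to these objects.

**Lemma B.3.** *There are $K$ and $s_j\in\mathcal S_K$ with $\lim_jV_\delta(f_j,s_j)\ge\Sigma_\delta(\mu)-3\sqrt\epsilon\,\|k_\delta\|_2$.*

*Proof of Lemma B.3.* Choose a nonconstant polynomial $Q$ in the low coordinates, with rational coefficients, such that $\|Q-u\|_2\le\sqrt\epsilon$. Put $s_j=Q(Z_{j,\rm low})$. The law of $s_j$ converges to the atomless law of $Q(Y_{\rm low})$. Thus $s_j\in\mathcal S_K$ for a fixed $K$ and a set of indices $j$ in the ultrafilter, and the distribution functions converge uniformly.

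It follows that $(Z_j,W_{s_j})\to(Y,W_Q)$ in law. The law of $k_\delta(W_{s_j})$ does not depend on $j$, and $\lim_j\|f_j-F(Z_j)\|_2\le\sqrt\epsilon$. Therefore
$$\lim_jV_\delta(f_j,s_j)\ge\mathbb E[u\,k_\delta(W_Q)]-\sqrt\epsilon\,\|k_\delta\|_2.$$
Since $k_\delta(W_Q)$ is a nondecreasing function of $Q$, the rearrangement inequality gives $\mathbb E[Qk_\delta(W_Q)]\ge\mathbb E[Qk_\delta(W)]$. Replacing $Q$ by $u$ on both sides costs at most $2\sqrt\epsilon\|k_\delta\|_2$. Finally, $\mathbb E[uk_\delta(W)]=\Sigma_\delta(\mu)$. □

**Lemma B.4.** *The function $\mu$ is Lipschitz, $|\mathbb E\mu(g)-1/2|\le\epsilon$, and $A_m(\mu)\le\Gamma+\epsilon+\sqrt m\,I(\epsilon)$.*

*Proof of Lemma B.4.* Part 2 of Lemma B.2 gives the claim about the mean. It also gives $\mathbb E\min(F,1-F)\le\epsilon$, so $\mathbb EI(F)\le I(\epsilon)$ by concavity.

Let $\nabla'$ be the gradient in the coordinates that are not low. Applying (F1) in those coordinates gives
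$$I(u)\le\mathbb E[I(F)\mid Y_{\rm low}]+\mathbb E\big[|\nabla'F|\ \big|\ Y_{\rm low}\big]. \tag{B.3}$$
Also $|\nabla u|\le\mathbb E[|\nabla_{\rm low}F|\mid Y_{\rm low}]$. By convexity of the Euclidean norm and part 3 of Lemma B.2,
$$\begin{aligned}\mathbb E\sqrt{mI(u)^2+|\nabla u|^2}&\le\sqrt m\,I(\epsilon)+\mathbb E\sqrt{m|\nabla'F|^2+|\nabla_{\rm low}F|^2}\\&\le\sqrt m\,I(\epsilon)+\Gamma+\epsilon.\end{aligned} \tag{B.4}$$

Let $w<w'$. If $\mu(w)<c<\mu(w')$, then $\Phi(w)\le\mathbb P[u\le c]\le\Phi(w')$. The coarea formula and (F1) give
$$\mathbb E\big[|\nabla u|\,\mathbf 1\{w<W<w'\}\big]\ge\int_{\mu(w)}^{\mu(w')}\operatorname{Per}(\mathbf 1\{u\le c\})\,dc\ge(\mu(w')-\mu(w))\min_{[w,w']}\varphi.$$
Since $\nabla u$ is bounded, applying this on short intervals shows that $\mu$ is Lipschitz. It also shows that $\mu'(W)\le\mathbb E[|\nabla u|\mid W]$ almost surely. By Jensen's inequality conditional on $W$, $A_m(\mu)$ is at most the left side of (B.4). □

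**Proposition B.5.** *For every $\eta>0$ there is $K$ such that, for all $d$ and all $f\in\mathcal T_d(\Gamma)$,*
$$\sup_{s\in\mathcal S_K}V_\delta(f,s)\ge S_m(\Gamma+\eta,\delta)-\eta.$$

*Proof of Proposition B.5.* Otherwise, choose for each $j$ a target $f_j$ that violates the claim with $K=j$. Apply Lemmas B.2 to B.4.

To correct the mean of $\mu$, multiply $\mu$ by a constant less than one if its mean exceeds $1/2$. If its mean is below $1/2$, do the same to $1-\mu$. This gives a profile $\tilde\mu$ with $|\tilde\mu-\mu|\le2\epsilon$ and $\tilde\mu'\le\mu'$.

For small $\epsilon$, uniform continuity of $I$ gives $A_m(\tilde\mu)\le\Gamma+\eta$. Hence
$$\lim_jV_\delta(f_j,s_j)\ge S_m(\Gamma+\eta,\delta)-4\epsilon-3\sqrt\epsilon\,\|k_\delta\|_2.$$
The classes $\mathcal S_K$ increase with $K$, so this is a contradiction when $\epsilon$ is small. □

We now construct targets that limit every attack. Here $m=1$ is allowed.

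**Proposition B.6** (Hard targets)**.** *Let $\mu$ be a profile with $A_m(\mu)<\Gamma$. Suppose either that $\delta$ is fixed, or that $\mu\equiv1/2$ and $\delta=o(d^{1/4})$. If $n\delta^2/d^m\to0$, then $R^{\rm bit}_d(n,\delta)\le\Sigma_\delta(\mu)+o(1)$.*

*Proof of Proposition B.6.* Mixing $\mu$ slightly with the constant $1/2$ keeps $A_m(\mu)<\Gamma$ and does not increase $\Sigma_\delta(\mu)$. We may therefore assume that $h=\Phi^{-1}\circ\mu$ is bounded and Lipschitz.

In this proof, $x_1$ is the first coordinate of $x$. Among the other coordinates, choose $m$ disjoint blocks $x^{(1)},\dots,x^{(m)}$ of size $D=\lfloor(d-1)/m\rfloor$. Put $e_l=x^{(l)}/|x^{(l)}|$. Let $a\in(\mathbb R^D)^{\otimes m}$ have independent standard normal entries, and define
$$p_a(x)=\langle a,e_1\otimes\dots\otimes e_m\rangle,\qquad f_a(x)=\mathbf 1\{p_a(x)\le h(x_1)\}. \tag{B.5}$$

*Step 1: surface area.* For fixed $x$, the variable $p_a(x)$ is standard normal. Its variance does not depend on $x$, so it is independent of $\nabla p_a(x)$. Moreover,
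$$\mathbb E_{a,x}|\nabla p_a|^2=\sum_l\mathbb E\frac{D-1}{|x^{(l)}|^2}=m\,\frac{D-1}{D-2}.$$
Let $\psi_r$ equal $1$ on $(-\infty,0]$, equal $0$ on $[r,\infty)$, and be linear in between. By lower semicontinuity, $\operatorname{Per}(f_a)\le\liminf_{r\to0}\mathbb E_x|\nabla[\psi_r(p_a-h)]|$. Fatou's lemma and Jensen's inequality give
$$\mathbb E_a\operatorname{Per}(f_a)\le\mathbb E\Big[\varphi(h(g))\sqrt{m\tfrac{D-1}{D-2}+h'(g)^2}\Big]\longrightarrow A_m(\mu).$$
Fix $\Gamma'\in(A_m(\mu),\Gamma)$. By Markov's inequality, $\operatorname{Per}(f_a)\le\Gamma'$ with probability bounded away from zero.

*Step 2: balance.* For independent $x,\tilde x$, the correlation of $p_a(x)$ and $p_a(\tilde x)$ is $\prod_l\langle e_l,\tilde e_l\rangle$. Its mean square is $D^{-m}$. By Hermite expansion, indicator functions of two jointly standard normal variables have covariance at most their absolute correlation. Hence, for every Borel $B\subset\mathbb R^2$,
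$$\mathbb E_a\big(\mathbb P_x[(x_1,p_a(x))\in B]-\gamma_2(B)\big)^2\le D^{-m/2}, \tag{B.6}$$
where $\gamma_2$ is the standard Gaussian measure on $\mathbb R^2$. In particular, $\mathbb E_xf_a\to1/2$ in probability.

Overwrite $f_a$ by its minority label on a half-space $\{x_1>t\}$, choosing $t$ so that the result $f$ is exactly balanced. By (B.6), each label has positive limiting mass in any fixed half-space of this form. Thus $t\to\infty$ in probability. Also $\operatorname{Per}(f)\le\operatorname{Per}(f_a)+\varphi(t)$. It follows that $f\in\mathcal T_d(\Gamma)$ with probability bounded away from zero.

If $\mu\equiv1/2$, then $f_a$ is already balanced, because $p_a$ is odd in $x^{(1)}$. In that case we take $t=\infty$.

*Step 3: the attack cannot change $p_a$.* We restrict to inputs with $\min_l|x^{(l)}|\ge\sqrt D/2$, which have probability $1-o(1)$. A perturbation of norm at most $\delta$ changes each $e_l$ by a vector $w_l$ with $|w_l|\le\rho:=4\delta/\sqrt D$. Expand $p_a(x')-p_a(x)$ multilinearly in the $w_l$.

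A term with $i\ge2$ factors $w_l$ is at most $\rho^i$ times the injective norm of the order-$i$ tensor obtained by contracting $a$ with the other $e_l$. For fixed $x$, this tensor is standard Gaussian. Its expected injective norm is $O_m(\sqrt D)$, by (F5) applied to nets of the unit spheres. All these terms together are therefore bounded, uniformly in $x'$, by a random variable of mean $O_m(\delta^2/\sqrt D)=o(1)$.

Let $\Lambda_a(x)$ be the sum of the $m$ terms that have one factor $w_l$. Fix the attacker's seed. The $n$ bits and the label then select one of $2^{n+1}$ maps $x\mapsto x'$, none of which depends on $a$. For each map, $X(a)=\|\Lambda_a\|_{L^2(x)}$ is a seminorm in $a$. Since $\mathbb E[e_le_l^\top]=\mathrm{Id}/D$, we have
$$\mathbb E_aX(a)\le m\rho,\qquad X(a)\le m\rho D^{-(m-1)/2}|a|=4m\delta D^{-m/2}|a|.$$
By (F5), the expected maximum of $X$ over all these maps is at most
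$$m\rho+4m\delta\sqrt{2(n+1)/D^m}=o(1).$$
Now average over the seed. For each $\eta>0$, we obtain that $\mathbb P_{x,\rm seed}[|p_a(x')-p_a(x)|>\eta]\to0$ in probability over $a$, however the $n$ bits are chosen.

*Step 4: conclusion.* Suppose that $x_1\le t-\delta$ and $|p_a(x')-p_a(x)|\le\eta$. If $f(x')\ne f(x)$, the monotonicity of $h$ forces
$$h(x_1-\delta)-\eta\le p_a(x)\le h(x_1+\delta)+\eta.$$
By (B.6), with probability $1-o(1)$ over $a$, this event has probability at most $\Sigma_\delta(\mu)+\eta+o(1)$. By Steps 2 and 3, some $a$ therefore yields a target $f\in\mathcal T_d(\Gamma)$ on which the success rate is at most $\Sigma_\delta(\mu)+\eta+o(1)$. All estimates are uniform over attacks. Let $\eta\to0$. □

*Proof of Theorem A.1.* For $m\ge2$, Propositions B.1 and B.5 give $\liminf R_d\ge S_m(\Gamma+\eta,\delta)-\eta$ for every $\eta>0$. For $m=1$, the constant profile gives $S_1=0$, so the lower bound is trivial. For the upper bound, apply Proposition B.6 to every profile with $A_m(\mu)<\Gamma$. A monotone function has at most countably many discontinuities. □

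*Proof of Corollary A.2.* We first check that $I(v)\ge4I_0v(1-v)$. The difference vanishes at $0$ and $1/2$, and has zero derivative at $1/2$. Its second derivative $8I_0-1/I(v)$ increases on $(0,1/2]$ and is positive at $1/2$. The difference is thus concave and then convex on $[0,1/2]$, and so it is nonnegative there. Symmetry covers $[1/2,1]$. Consequently,
$$\Phi(t+\delta)-\Phi(t-\delta)=e^{-t^2/2}\int_{-\delta}^\delta\cosh(tr)\varphi(r)\,dr\ge4\,\omega(\delta)\,\Phi(t)(1-\Phi(t)).$$
Integrate against $d\mu(t)$, and use $\mathbb E|\mathbf 1\{g>t\}-\mathbb P[g>t]|=2\Phi(t)(1-\Phi(t))$. For every bounded, continuous, nondecreasing $\mu$, this gives
$$\Sigma_\delta(\mu)=\int[\Phi(t+\delta)-\Phi(t-\delta)]\,d\mu(t)\ge2\,\omega(\delta)\,\mathbb E|\mu(g)-\mathbb E\mu(g)|. \tag{B.7}$$

If $\mu$ is a profile with $A_m(\mu)\le\Gamma$, concavity of $I$ gives
$$\Gamma\ge\sqrt m\,\mathbb EI(\mu(g))\ge\sqrt m\,I_0\big(1-\mathbb E|2\mu(g)-1|\big).$$
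With (B.7), this proves $S_m\ge(1-\Gamma\sqrt{2\pi/m})\,\omega(\delta)$. In particular, $S_m>0$ if $m>2\pi\Gamma^2$. If $m\le2\pi\Gamma^2$, the constant profile is feasible and $S_m=0$.

For the remaining bound, let $\mu$ rise linearly from $\beta$ to $1-\beta$ on $[-r,r]$ and be constant on either side. Then $\Sigma_\delta(\mu)\le(1-2\beta)\omega(\delta)$, and $\limsup_{r\to0}A_m(\mu)\le\sqrt m\,I(\beta)+I_0$. Since $I(\beta)\le\beta\sqrt{2\log(1/\beta)}$, the last bound is below $\Gamma$ when $\beta=c_\Gamma/\sqrt{m\log m}$ and $c_\Gamma$ is small. □

## C Analyses at Growing Perturbation Radii

This section proves Theorem A.3. Let $\mathrm{Wt}_m(f)$ be the squared $L^2$ norm of the degree-$m$ Hermite component of $2f-1$. We first show that this component can be attacked with far fewer than $d^m$ samples. The attack is essentially one gradient step on a kernel source model. That gradient may consist almost entirely of estimation error. The proof shows that the error is absorbed into the Gaussian law of the input.

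**Proposition C.1** (The kernel attack)**.** *Let $m\ge1$, $1\le\delta\le\sqrt d$ and $n\delta^2/d^m\to\infty$. There is a TBA whose success rate against every Borel $f$ is at least $\mathrm{Wt}_m(f)/33-o(1)$, uniformly in $f$.*

*Proof of Proposition C.1.* Put $\lambda=1/m$. Using independent auxiliary Gaussian noise, the attacker writes
$$x=\sqrt\lambda\,y+\sqrt{1-\lambda}\,z,$$
where $y,z$ are independent standard Gaussian vectors. It splits each training input into $(y_i,z_i)$ in the same way. Let
$$\sigma(y,z)=2f(x)-1,\qquad b(z)=\mathbb E_y[\sigma(y,z)\,y],$$
so that $|b|\le1$. Let $q$ be the projection of $b$ onto the $(m-1)$-th chaos. Then $\|q\|_2^2$ is the Hermite weight of $\sigma$ on terms of degree one in $y$ and degree $m-1$ in $z$. Hence
$$\|q\|_2^2=m\lambda(1-\lambda)^{m-1}\,\mathrm{Wt}_m(f)\ge\mathrm{Wt}_m(f)/e, \tag{C.1}$$
with the convention $0^0=1$.

*The attack.* Let $\kappa$ be the reproducing kernel of the $(m-1)$-th chaos. For independent Gaussian $z,z'$, the mean $\mathbb E\kappa(z,z')^2$ is the dimension of that chaos, which is at most $d^{m-1}$. Set $t=1/6$ and
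$$c_i=\frac tn\kappa(z,z_i),\qquad\zeta_i=\sigma(y_i,z_i)\,y_i,\qquad v=\sum_ic_i\zeta_i,\qquad\alpha=\sum_ic_i^2.$$
Thus $v$ is the $y$-gradient of the source model $\frac tn\sum_i\sigma(y_i,z_i)\langle y,y_i\rangle\kappa(z,z_i)$.

If $\alpha\le1/2$, put $y^\pm=\sqrt{1-\alpha}\,y\pm v$. Otherwise put $y^\pm=y$. Let $x^\pm=\sqrt\lambda\,y^\pm+\sqrt{1-\lambda}\,z$. The attack selects $x^-$ if $f(x)=1$, and $x^+$ otherwise. If the selected point is farther than $\delta$ from $x$, it returns $x$.

Write $\tau=\mathbb E\alpha\le d^{m-1}/n$. By assumption, $\tau\le\tau d/\delta^2\to0$. Put $\theta=\sum_ic_ib(z_i)$. Then
$$\mathbb E[\theta\mid z]=t\,q(z),\qquad\mathbb E|\theta|^2\le t^2\|q\|_2^2+\tau. \tag{C.2}$$

*The law of the perturbed input.* Condition on $z,z_1,\dots,z_n$, and suppose that $\alpha\le1/2$. We claim that
$$d_{\rm TV}\big(y^\pm,\,N(\pm\theta,\mathrm{Id})\big)\le2\alpha. \tag{C.3}$$
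The vectors $\zeta_i$ are conditionally independent. Each has mean $b_i=b(z_i)$ and a density $r_i\in[0,2]$ with respect to $\gamma$. Let $N_0\sim N(0,\mathrm{Id}/2)$ be independent of them. We compare $c_i\zeta_i+N_0$ with a Gaussian vector of mean $c_ib_i$ and covariance $(c_i^2+1/2)\mathrm{Id}$.

Divide both vectors by $\sqrt{c_i^2+1/2}$, and put $\rho=c_i/\sqrt{c_i^2+1/2}$. With respect to $\gamma$, the density of the first is obtained from $r_i$ by multiplying its degree-$k$ Hermite component by $\rho^k$. The density of the second is $\exp(\rho\langle b_i,\cdot\rangle-\rho^2|b_i|^2/2)$. Each lies within $\rho^2$ of $1+\rho\langle b_i,\cdot\rangle$ in $L^2(\gamma)$. Their total variation distance is therefore at most $\rho^2\le2c_i^2$.

In law, $\sqrt{1-\alpha}\,y$ contains an independent summand distributed as $N_0$. We can thus replace the terms $c_i\zeta_i$ one at a time by independent $N(c_ib_i,c_i^2\mathrm{Id})$ vectors, at a cost of $2c_i^2$ each. This proves (C.3).

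*The success rate.* For fixed $z$, let $\Psi(w)=\mathbb E_y[(1+\sigma(y+w,z))/2]$. Then $\nabla\Psi(0)=b(z)/2$. The Hessian of $\Psi$ has operator norm at most $\mathbb E|g^2-1|<1$. Hence
$$\Psi(\theta)-\Psi(-\theta)\ge\langle\theta,b(z)\rangle-|\theta|^2.$$
We have $\mathbb P[\alpha>1/2]\le2\tau$. By (C.2), (C.3) and the Cauchy–Schwarz inequality,
$$\mathbb Ef(x^+)-\mathbb Ef(x^-)\ge(t-t^2)\|q\|_2^2-O(\sqrt\tau).$$

Next, $|x^\pm-x|\le\sqrt\alpha\,|y|+|v|$ and $\mathbb E|v|^2\le\mathbb E|\theta|^2+\tau d$. Since $\delta\ge1$, Markov's inequality shows that the radius is exceeded with probability at most $2t^2\|q\|_2^2+6\tau d/\delta^2$. By (B.1), the success rate is at least
$$(t-3t^2)\|q\|_2^2-o(1)=\|q\|_2^2/12-o(1).$$
Now use (C.1) and $12e<33$. □

The next lemma shows that every target in Theorem A.3 is exposed to one of our two attacks.

**Lemma C.2.** *Let $2\pi\Gamma^2<m+1/9$. There are $K$ and $c_0>0$ such that, for all $d$, every $f\in\mathcal T_d(\Gamma)$ satisfies*
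$$\sup_{s\in\mathcal S_K}V_1(f,s)\ge c_0\qquad\text{or}\qquad\mathrm{Wt}_m(f)\ge c_0.$$
*For $m=1$, the second alternative always holds.*

*Proof of Lemma C.2.* Otherwise, choose $f_j$ violating the claim with $K=j$ and $c_0=1/j$, and apply Lemma B.2. In this proof, $o(1)$ refers to $\epsilon\to0$.

For $m\ge2$, Lemma B.3 gives $\Sigma_1(\mu)=o(1)$. Then (B.7) and Lemma B.4 give
$$\mathbb E|u-1/2|=o(1). \tag{C.4}$$
For $m=1$, there are no low coordinates and $u=\mathbb EF$, so (C.4) holds as well.

Call a coordinate *middle* if $m_l=m$ and *high* if $m_l>m$. Define
$$A=\mathbb E|\nabla_{\rm middle,high}F|/I_0,\qquad B=\mathbb E|\nabla_{\rm low,high}F|/I_0.$$
Pointwise, $\sum_lm_l(\partial_lF)^2\ge m|\nabla_{\rm middle,high}F|^2+|\nabla_{\rm low,high}F|^2$. Jensen's inequality and Lemma B.2 give the first bound below. The second follows from (B.3) and (C.4):
$$mA^2+B^2\le2\pi\Gamma^2+o(1),\qquad A\ge1-o(1). \tag{C.5}$$

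Expand $H=2F-1$ in Hermite polynomials of $Y$. Its total weight is $1-o(1)$, because $1-H^2\le4\min(F,1-F)$. Let $Y_\vartheta$ be obtained by applying the rotation in (F2) to one block of coordinates only. Since $0\le F\le1$,
$$\mathbb EH^2-\mathbb E[H(Y)H(Y_\vartheta)]=2\,\mathbb E(F(Y)-F(Y_\vartheta))^2\le\frac{2\vartheta}{\pi I_0}\,\mathbb E|\nabla_{\rm block}F|. \tag{C.6}$$

First take the block of middle and high coordinates, with $\vartheta=\pi/3$. Let $w$ be the weight on terms of degree exactly one in this block. By (C.4), the terms of degree zero in this block have weight $o(1)$. A term of degree $k$ contributes $1-2^{-k}$ times its weight to the left side of (C.6). Therefore
$$\tfrac12w+\tfrac34(1-w)\le\tfrac23A+o(1),\qquad\text{that is,}\qquad w\ge3-\tfrac83A-o(1).$$

Next take the block of low and high coordinates, with $\vartheta=\pi/2$. By (C.6), the terms involving this block have total weight at most $B$. Every other term counted in $w$ is a multiple of a single middle coordinate. The middle polynomials $Z_j^l$ are asymptotically orthonormal and lie in the $m$-th chaos. By Bessel's inequality, these other terms have total weight at most
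$$\Big(\lim_j\sqrt{\mathrm{Wt}_m(f_j)}+2\sqrt\epsilon\Big)^2=4\epsilon.$$
Thus $B\ge\frac13-\frac83(A-1)-o(1)$.

Using $B^2\ge\frac23B-\frac19$, $A^2\ge1+2(A-1)$ and $A\ge1-o(1)$, we obtain
$$mA^2+B^2\ge m+\tfrac19+\big(2m-\tfrac{16}9\big)(A-1)-o(1)\ge m+\tfrac19-o(1).$$
This contradicts (C.5). □

*Proof of Theorem A.3.* For part 1, note that $\delta^2\le d$ implies $n/d^{m-1}\to\infty$. Toss a fair coin, and run either the attack of Proposition B.1 with radius $1$ or the attack of Proposition C.1. For $m=1$, always run the latter. By Lemma C.2, the success rate is at least $c_0/66-o(1)$ on every target.

Part 2 is Proposition B.6 with $\mu\equiv1/2$. This profile has $A_m(\mu)=\sqrt m\,I_0<\Gamma$ and $\Sigma_\delta(\mu)=0$.

For part 3, use the targets (B.5) with $h\equiv0$. They belong to $\mathcal T_d(\Gamma)$ with probability bounded away from zero. For a fixed seed, there are at most $2^n$ possible source classifiers $s:\mathbb R^d\to\{\pm1\}$. Let $\chi_\eta(r)$ be $r/\eta$ clipped to $[-1,1]$. Each function
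$$a\mapsto\mathbb E_x[s(x)\chi_\eta(p_a(x))]$$
has mean zero. It is $D^{-m/2}/\eta$-Lipschitz, because $\|p_a\|_{L^2(x)}=D^{-m/2}|a|$. By (F5), the expected maximum of the absolute values of these functions is $O(\sqrt{n/D^m}/\eta)=o(1)$.

Replacing $\chi_\eta$ by the sign function costs at most $\mathbb P_x[|p_a|\le\eta]$. By (B.6), this is at most $\eta$ with probability $1-o(1)$. Average over the seed. Some admissible target then has expected correlation at most $\eta+o(1)$, in absolute value, with the source classifier. Let $\eta\to0$. □
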